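# A PIGEONHOLE PROOF OF THE BREAKDOWN THEOREM FOR GMRES ON SINGULAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that GMRES, in exact arithmetic and with zero initial iterate, breaks down at step $N$ without solving a consistent system $Ax=b$. Reichel and Ye showed that if $A^Nb\neq0$, then every solution is the sum of a vector in the $(N-1)$st Krylov subspace and a nonzero null vector of $A^\ell$, where $2\le\ell\le N$. We prove this by observing that $N$ nested subspaces with only $N-1$ possible dimensions cannot all be different. No polynomial, coefficient, or canonical form enters the argument. Their representation of least-squares solutions at such a breakdown follows from the same count and one further identity.

**Key words.** GMRES, breakdown, Krylov subspace, singular matrix, Drazin inverse

**AMS subject classifications.** 65F10, 65F20, 15A09

**1. Introduction.** The GMRES method of Saad and Schultz [12] approximates a solution of

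$$(1.1)\qquad Ax=b,\qquad A\in\mathbb R^{n\times n},\quad b\in\mathbb R^n\setminus\{0\},$$

by minimizing the Euclidean norm of the residual over a growing sequence of subspaces. We assume exact arithmetic and the initial iterate $x_0:=0$ throughout. The $k$th iterate then minimizes $\|b-Az\|$ over $z$ in the Krylov subspace

$$\mathcal K_k:=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\},\qquad \mathcal K_0:=\{0\}.$$

We write $\mathcal N(M)$ and $\mathcal R(M)$ for the null space and the range of a matrix $M$. The *index* of $A$ is the least $p\ge0$ with $\mathcal N(A^p)=\mathcal N(A^{p+1})$. Thus $\mathcal N(A^j)\subset\mathcal N(A^p)$ for all $j$.

GMRES *breaks down* at the first step $N$ for which $A^Nb\in\mathcal K_N$. For nonsingular $A$, the solution has then been found, but for singular $A$ this can fail. Brown and Walker [1] gave conditions on $A$ that guarantee a solution or a least-squares solution; see also [2, 8, 10]. Ipsen and Meyer [9] proved that (1.1) has a solution in $\mathcal K_N$ exactly when $b\in\mathcal R(A^p)$. Sidi [13] developed Krylov subspace methods for the Drazin-inverse solution when the index is arbitrary.

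Reichel and Ye [11, Theorem 2.1] determined where the solutions of a consistent system lie when GMRES fails. In particular, they lie in $\mathcal K_{N-1}+\mathcal N(A^p)$. This result is the basis of their breakdown-free method, which sets the last Arnoldi vector aside and continues with a new one. Their proof selects an extremal linear relation among $Ab,\dots,A^Nb$, divides by its lowest coefficient, factors out a power of $A$, and reads off a formula for the Krylov part of the solution. The computation is then repeated, with a residual term, for inconsistent systems [11, Theorem 2.4]. We are not aware of another published proof.

The purpose of this note is to replace both computations by one dimension count on the subspaces $A\mathcal K_N,A^2\mathcal K_N,\dots,A^N\mathcal K_N$. The original proof is already short and elementary, and it has the merit of giving a formula. The proof below needs no formula, and it explains the bounds $2\le\ell\le N$ and the role of the hypothesis $A^Nb\ne0$.

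The ingredients are classical. That the ranges of the powers of a linear map stop decreasing is the first step of Fitting's lemma [7] and of the theory of the index [3, Chapter 7]. That $\dim(A\mathcal K_N)=N-1$ when GMRES fails is well known; see [1] and [6, section 2.4]. Caruso, Michelangeli, and Novati [5] study Krylov solvability in Hilbert space by comparing the Krylov subspace with its image. Our contribution is the use of these ideas to prove the theorems of [11]. None of the cited results on Krylov subspaces is assumed in the proofs.

Section 2 contains the proof and its consequences for consistent and inconsistent systems. Section 3 gives a common short proof of the remaining three theorems of [11], and section 4 shows by examples that the exponents in the main theorem cannot be lowered.

**2. Solutions at breakdown.** By the definition of $N$, the vectors $b,Ab,\dots,A^{N-1}b$ are linearly independent and $A\mathcal K_N\subset\mathcal K_N$. As in [11], there are two kinds of breakdown:

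1. The breakdown is *benign* if $\dim(A\mathcal K_N)=N$. Then $b\in\mathcal K_N=A\mathcal K_N$, and GMRES solves (1.1).
2. The breakdown is *hard* if $\dim(A\mathcal K_N)<N$.

**2.1. Consistent systems.** The following is [11, Theorem 2.1].

**THEOREM 2.1.** *Let (1.1) be consistent, and let GMRES have a hard breakdown at step $N$. If $A^Nb\neq0$, then there are an integer $\ell$ with $2\le\ell\le N$ and a vector $\hat x\in\mathcal K_{N-1}$ such that every solution $x$ of (1.1) satisfies*

$$x=\hat x+u,\qquad u\in\mathcal N(A^\ell)\setminus\{0\}.$$

*If $A^Nb=0$, then every solution lies in $\mathcal N(A^{N+1})$.*

*Proof.* The space $A\mathcal K_{N-1}=\operatorname{span}\{Ab,\dots,A^{N-1}b\}$ has dimension $N-1$ and does not contain $b$. Since the breakdown is hard,

$$(2.1)\qquad b\notin A\mathcal K_{N-1}=A\mathcal K_N .$$

Let $A^Nb\ne0$. Then the $N$ nested subspaces

$$A\mathcal K_N\supset A^2\mathcal K_N\supset\dots\supset A^N\mathcal K_N$$

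have dimensions in $\{1,\dots,N-1\}$, so two consecutive ones coincide. Thus, for some $2\le\ell\le N$,

$$(2.2)\qquad A^{\ell-1}b\in A^{\ell-1}\mathcal K_N=A^\ell\mathcal K_N=A^\ell\mathcal K_{N-1}.$$

Write $A^{\ell-1}b=A^\ell\hat x$ with $\hat x\in\mathcal K_{N-1}$. If $Ax=b$, then $A^\ell(x-\hat x)=0$, and $x\ne\hat x$ by (2.1).

Finally, if $A^Nb=0$ and $Ax=b$, then $A^{N+1}x=A^Nb=0$. $\square$

This completes the proof of the main theorem. The next two remarks show that nothing is lost by counting.

*Remark 2.1.* The first repetition in the chain gives the best exponent. Indeed, let $Ax=b$ and $j\ge1$. Then $x\in\mathcal K_N+\mathcal N(A^j)$ if and only if $A^{j-1}b\in A^j\mathcal K_N$. Since $A^{j-1}\mathcal K_N=\operatorname{span}\{A^{j-1}b\}+A^j\mathcal K_N$, this holds if and only if $A^{j-1}\mathcal K_N=A^j\mathcal K_N$.

*Remark 2.2.* The proof in [11] places $\hat x$ in $\mathcal K_{N-\ell+1}$, which is more than the theorem states. The count gives this too. Take the least $\ell$ in (2.2). The $\ell-1$ inclusions from $\mathcal K_N$ down to $A^{\ell-1}\mathcal K_N$ are then strict, so $d:=\dim(A^\ell\mathcal K_N)\le N-\ell+1$. The space $A^\ell\mathcal K_N$ is spanned by the Krylov sequence $A^\ell b,A^{\ell+1}b,\dots$, and hence by its first $d$ terms. Therefore $\mathcal K_{N-1}$ can be replaced by $\mathcal K_{N-\ell+1}$ in (2.2).

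As in [11, Corollary 2.2], a result of Brown and Walker [1, Theorem 2.6] follows.

**COROLLARY 2.2.** *If $A$ has index one and (1.1) is consistent, then the breakdown is benign.*

*Proof.* At a hard breakdown, Theorem 2.1 would place a solution in $\mathcal K_{N-1}+\mathcal N(A)$. Then $b\in A\mathcal K_{N-1}$, contrary to (2.1). $\square$

**2.2. Inconsistent systems.** Consistency was not used to derive (2.1) and (2.2). Hence, at every hard breakdown, there is a vector $\hat x$ with

$$(2.3)\qquad A^N(b-A\hat x)=0,\qquad \hat x\in\mathcal K_{N-1}.$$

If $A^Nb\neq0$, this follows from (2.2). If $A^Nb=0$, we take $\hat x:=0$.

Let $A$ have index $p$. Its Drazin inverse [3, Chapter 7] is the unique matrix $A^D$ such that

$$AA^D=A^DA,\qquad A^D=(A^D)^2A,\qquad A^p=A^{p+1}A^D.$$

The first two identities give $A^D=(A^D)^{j+1}A^j$, so that $\mathcal N(A^j)\subset\mathcal N(A^D)$ for every $j$. With the third, we obtain $\mathcal N(A^D)=\mathcal N(A^p)$.

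The next theorem contains [11, Theorem 2.4], where it is also assumed that $A^Nb\ne0$ and that $x$ is a least-squares solution. For such $x$, the normal equations state that $r\in\mathcal N(A^T)$.

**THEOREM 2.3.** *Let $A$ have index $p$, let GMRES have a hard breakdown at step $N$, and let $\hat x\in\mathcal K_{N-1}$ be as in (2.3). Then every $x\in\mathbb R^n$, with residual $r:=b-Ax$, satisfies*

$$x=\hat x+u-A^Dr,\qquad u\in\mathcal N(A^D)=\mathcal N(A^p).$$

*Proof.* For $u:=x-\hat x+A^Dr$ we have, by (2.3),

$$A^Du=(A^D)^2\bigl(A(x-\hat x)+r\bigr)=(A^D)^2(b-A\hat x)=0.\qquad\square$$

If in addition $\mathcal N(A^T)\subset\mathcal N(A^D)$, then $A^Dr=0$ for every least-squares solution $x$. Thus $x\in\hat x+\mathcal N(A^p)$, with $\hat x=0$ when $A^Nb=0$. This is [11, Corollary 2.5].

The sufficiency part of [1, Theorem 2.4] also follows from (2.3). Other proofs use the Schur decomposition [11, Corollary 2.6] or a splitting of the algorithm along $\mathcal R(A)$ and its orthogonal complement [8].

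**COROLLARY 2.4.** *If $\mathcal N(A)=\mathcal N(A^T)$, then GMRES yields a least-squares solution of (1.1) at breakdown.*

*Proof.* Only a hard breakdown needs attention. Since $\mathcal N(A)$ is orthogonal to $\mathcal R(A)$, we have $\mathcal N(A^2)=\mathcal N(A)$. Therefore (2.3) gives $b-A\hat x\in\mathcal N(A)=\mathcal N(A^T)$, so $\hat x$ is a least-squares solution. It belongs to $\mathcal K_N$, over which GMRES minimizes the residual norm. $\square$

**3. Breakdown and the rank of the matrix.** The other theorems of [11] concern breakdowns at a step determined by the rank of $A$. One of them deals with range restricted GMRES (RRGMRES) [2], whose $k$th iterate minimizes the residual norm over $A\mathcal K_k$. Parts (a), (b), and (c) below are Theorems 2.3, 2.7, and 3.1 of [11]. Part (b) goes back to [2], and the first assertion of (c) to [2, 4].

**THEOREM 3.1.** *Let $A$ have rank $\rho<n$.*

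(a) *Let (1.1) be consistent, and let GMRES break down at step $\rho$. If $\dim(A\mathcal K_\rho)=\rho$, then GMRES yields a solution. Otherwise, there is a solution in $\mathcal K_\rho+\mathcal R(A^T)$.*

(b) *If GMRES breaks down at step $\rho+1$, then it yields a least-squares solution.*

(c) *Let RRGMRES break down at step $\rho$. If $\dim(A^2\mathcal K_\rho)=\rho$, then RRGMRES yields a least-squares solution. Otherwise, there is a least-squares solution in $A\mathcal K_\rho+\mathcal R(A^T)$.*

*Proof.* If a subspace $\mathcal W$ satisfies $\dim(A\mathcal W)=\rho$, then $A\mathcal W=\mathcal R(A)$, and any minimizer of the residual norm over $\mathcal W$ is a least-squares solution. Apply this with $\mathcal W=\mathcal K_\rho$ in (a), with $\mathcal W=A\mathcal K_\rho$ in (c), and with $\mathcal W=\mathcal K_{\rho+1}$ in (b), where $Ab,\dots,A^\rho b$ are linearly independent.

The second assertions of (a) and (c) hold because $\mathbb R^n=\mathcal R(A^T)\oplus\mathcal N(A)$, so that $\mathcal R(A^T)$ always contains a least-squares solution. In (a), least-squares solutions are solutions. $\square$

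The last assertion of (c) is stated in [11] with the word "solution". The proof given there shows that a least-squares solution is meant.

**4. Examples.** In both examples $n=N+1$, and $e_1,\dots,e_{N+1}$ are the axis vectors.

*Example 4.1.* Let $N\ge2$ and define

$$Ae_i:=e_{i+1}\quad(1\le i<N),\qquad Ae_N:=0,\qquad Ae_{N+1}:=e_{N+1},\qquad b:=e_2+e_{N+1}.$$

Then $e_1+e_{N+1}$ solves (1.1). We have $A^jb=e_{j+2}+e_{N+1}$ for $0\le j\le N-2$, and $A^{N-1}b=A^Nb=e_{N+1}$. A hard breakdown occurs at step $N$, and the subspaces $A\mathcal K_N,\dots,A^N\mathcal K_N$ have dimensions

$$N-1,\ N-2,\ \dots,\ 1,\ 1.$$

The only repetition is at the end. By Remark 2.1, Theorem 2.1 holds with $\ell=N$ and with no smaller exponent.

*Example 4.2.* Let $Ae_i:=e_{i+1}$ for $1\le i\le N$, let $Ae_{N+1}:=0$, and let $b:=e_2$. A hard breakdown occurs at step $N$, now with $A^Nb=0$. The chain has dimensions $N-1,\dots,1,0$, so the extra value zero allows all $N$ subspaces to differ. Every solution $x$ satisfies $A^Nx=e_{N+1}\ne0$. Hence the second case of Theorem 2.1 is needed, and its exponent $N+1$ cannot be lowered.

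## REFERENCES

[1] P. N. BROWN AND H. F. WALKER, *GMRES on (nearly) singular systems*, SIAM J. Matrix Anal. Appl., 18 (1997), pp. 37–51.

[2] D. CALVETTI, B. LEWIS, AND L. REICHEL, *GMRES-type methods for inconsistent systems*, Linear Algebra Appl., 316 (2000), pp. 157–169.

[3] S. L. CAMPBELL AND C. D. MEYER, JR., *Generalized Inverses of Linear Transformations*, Dover, New York, 1991.

[4] Z.-H. CAO AND M. WANG, *A note on Krylov subspace methods for singular systems*, Linear Algebra Appl., 350 (2002), pp. 285–288.

[5] N. CARUSO, A. MICHELANGELI, AND P. NOVATI, *On Krylov solutions to infinite-dimensional inverse linear problems*, Calcolo, 56 (2019), article 32.

[6] K. DU, J.-J. FAN, AND F. WANG, *Obtaining the pseudoinverse solution of singular range-symmetric linear systems with GMRES-type methods*, arXiv:2401.11788, 2024.

[7] H. FITTING, *Die Theorie der Automorphismenringe Abelscher Gruppen und ihr Analogon bei nicht kommutativen Gruppen*, Math. Ann., 107 (1933), pp. 514–542.

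[8] K. HAYAMI AND K. SUGIHARA, *GMRES on singular systems revisited*, arXiv:2009.00371, 2020.

[9] I. C. F. IPSEN AND C. D. MEYER, *The idea behind Krylov methods*, Amer. Math. Monthly, 105 (1998), pp. 889–899.

[10] K. MORIKUNI AND M. ROZLOŽNÍK, *On GMRES for singular EP and GP systems*, arXiv:1705.03153, 2017.

[11] L. REICHEL AND Q. YE, *Breakdown-free GMRES for singular systems*, SIAM J. Matrix Anal. Appl., 26 (2005), pp. 1001–1021.

[12] Y. SAAD AND M. H. SCHULTZ, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Statist. Comput., 7 (1986), pp. 856–869.

[13] A. SIDI, *A unified approach to Krylov subspace methods for the Drazin-inverse solution of singular nonsymmetric linear systems*, Linear Algebra Appl., 298 (1999), pp. 99–113.
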